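\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\est}{\hat{\theta}}
\newcommand{\rnd}{\hat{\theta}_{\mathrm{rnd}}}
\newcommand{\avg}{\hat{\theta}_{\mathrm{avg}}}
\newcommand{\Pavg}{P_{\mathrm{avg}}}

\title{\bf Learning Minimax Estimators:\\ A Short Proof via Second Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
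\maketitle

\begin{abstract}
We revisit the problem of computing a minimax estimator and a least favorable
prior from two optimization oracles. Gupta, Suggala, Prasad, Netrapalli and
Ravikumar showed that playing Follow the Perturbed Leader against Bayes
estimators yields an approximate Nash equilibrium of the statistical game.
Their proof imports a regret bound for non-convex online learning, which rests
on a stability analysis of approximate maximizers. We give a self-contained
proof, about a page long, that needs no stability analysis. The regret of one
round is bounded pointwise by second differences of the perturbed optimal
value, and these have small expectation under exponential noise. The algorithm
and the hypotheses are unchanged, both oracles may be approximate, and every
numerical constant in the bound is one.
\end{abstract}

\section{Introduction}
\label{sec:intro}
An estimator is minimax if no other estimator has a smaller worst-case risk.
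Since the work of \citet{wald}, such estimators have been viewed as optimal
strategies in a zero-sum game, in which a statistician picks an estimator and
nature picks a parameter. An equilibrium of this game supplies a minimax
estimator, together with a least favorable prior (LFP) that certifies it. Two
features make the game hard to solve: the estimators form an infinite
dimensional set, and the risk need not be concave in the parameter.

\paragraph{Solving Statistical Games.}
\citet{gupta} let nature play Follow the Perturbed Leader (FTPL) with
exponential perturbations, and let the statistician answer with a Bayes
estimator. Their main result, Theorem~3.1 of \citep{gupta}, says that the
averaged plays form an approximate Nash equilibrium (NE) whenever the parameter
set is compact and the risk is Lipschitz. They derive it from the standard
passage from regret to equilibrium \citep{freund} and a regret bound of
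\citet{suggala}. Nearly all of the difficulty lies in that regret bound. Other
algorithms have been analyzed since, such as mirror ascent on a grid for the
bounded normal mean \citep{montiel}.

\paragraph{Proofs via Stability.}
FTPL is due to \citet{hannan} and \citet{kalai}. For non-convex Lipschitz
losses, \citet{agarwal} proved $O(T^{2/3})$ regret over $T$ rounds, and
\citet{suggala} improved this to $O(T^{1/2})$. The latter proof starts with a
be-the-leader induction, which reduces regret to the expected distance between
consecutive plays. Two monotonicity lemmas then describe how approximate
optimizers move when one coordinate of the noise is shifted. The second lemma
applies only if that coordinate accounts for enough of the distance, so the
expectation is split into cases. The outcome is an inequality with the
expected distance on both sides, which is then solved. This is the only earlier
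route we know to the theorem of \citep{gupta}, and the recent work of
\citet{charikar} still relies on the same stability estimate.

\paragraph{Proofs via the Optimal Value.}
For linear losses, \citet{abernethy} use the expected optimal value of the
perturbed problem as a potential, and control regret through its second
derivatives. Closest to our argument in spirit is the treatment of non-convex
Lipschitz losses in the arXiv version of Hazan's book
\citep[Theorem~14.2]{hazan}.\footnote{Our account of that proof is based on
excerpts of the text.} It compares the learner with a leader who knows the next
loss, and it too works with the perturbed optimal value, with the help of an
auxiliary Gaussian vector. It concerns Gaussian perturbations, and so does not
cover the algorithm of \citep{gupta}.

\paragraph{This Work.}
We prove the theorem of \citep{gupta} from one elementary inequality. For a
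continuous function $H$ on a compact set $\Theta\subseteq\mathbb{R}^d$, any two
points $x,y\in\Theta$, and any $h\ge0$,
\[
\max_{z\in\Theta}\{H(z)+hz_j\}+\max_{z\in\Theta}\{H(z)-hz_j\}
\;\ge\;H(x)+H(y)+h|x_j-y_j|.
\]
Take $h=dL$ and average over the coordinates $j$. The last term becomes
$L\|x-y\|_1$, which covers whatever a new $L$-Lipschitz reward can gain by
moving from $x$ to $y$. The regret of a round is therefore at most the oracle
error plus an average of second differences of the optimal value. A second
difference is the change in a bounded function under a shift of the noise, so
its expectation is small.

There is no be-the-leader induction, monotonicity lemma, case split or
stability bound. No two oracle outputs are ever compared, and each oracle's
guarantee is used once per round. We borrow the potential from
\citep{abernethy}, the use of memorylessness to pay for a coordinate shift from
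\citep{agarwal,suggala}, and the order $dL$ of that shift from
\citep{suggala}. Our contribution is the pointwise bound
(Lemma~\ref{lem:round}) that connects these ingredients directly.

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:games} states the
algorithm, the theorem and its consequence for estimation, and
Section~\ref{sec:discussion} concludes. Complete proofs are in
Appendix~\ref{sec:proofs}; they use none of the results cited above.

\section{Background and Problem Setup}
\label{sec:background}
We work in the setting of \citep{gupta}, which we recall here.

\subsection{Minimax Estimation and Statistical Games}
Data $\mathbb{X}^n$ are drawn from a distribution indexed by an unknown
$\theta$ in a non-empty compact set $\Theta\subseteq\mathbb{R}^d$. Let $\cD$ be
the set of deterministic estimators, that is, measurable maps from the data to
$\Theta$, and let $\mathcal{M}_{\cD}$ be the set of their mixtures. For a loss
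$M$, the risk of $\est$ is $R(\est,\theta)=\E[M(\est(\mathbb{X}^n),\theta)]$.
For a prior $P$ on $\Theta$ we write
$R(\est,P)=\E_{\theta\sim P}[R(\est,\theta)]$. The minimax risk is
\[
R^*=\inf_{\est\in\mathcal{M}_{\cD}}\ \sup_{\theta\in\Theta}R(\est,\theta).
\]

\paragraph{Nash Equilibrium.}
A randomized estimator $\est^*$ and a prior $P^*$ form an
$\epsilon$-approximate mixed strategy NE if
\begin{equation}
\label{eqn:ne}
\sup_{\theta\in\Theta}R(\est^*,\theta)-\epsilon
\;\le\;R(\est^*,P^*)\;\le\;\inf_{\est\in\cD}R(\est,P^*)+\epsilon .
\end{equation}

\subsection{Online Learning}
In round $t$, a learner draws a point from a distribution $P_t$ on $\Theta$
and is paid according to a reward function $f_t$. Its regret after $T$ rounds
is $\sup_{\theta}\sum_t f_t(\theta)-\sum_t\E_{\theta\sim P_t}[f_t(\theta)]$.

\paragraph{FTPL.}
Here $P_t$ is the law of an approximate maximizer of
$\sum_{i<t}f_i(\theta)+\iprod{\sigma}{\theta}$, where
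$\sigma\sim\mathrm{Exp}(\eta)^d$ has independent coordinates with density
$\eta e^{-\eta u}$ on $u\ge0$. Thus $\E\|\sigma\|_1=d/\eta$. This distribution
is memoryless: for $h\ge0$, the event $\{\sigma_j\ge h\}$ has probability
$e^{-\eta h}$, and conditionally on it $\sigma$ is distributed as the
unconditioned $\sigma+h\e_j$, where $\e_j$ is the $j^{th}$ standard basis
vector.

\section{Approximate Equilibria via Second Differences}
\label{sec:games}
The algorithm of \citep{gupta} accesses the game through two oracles.

\begin{defn}[Maximization Oracle]
\label{def:max}
Given estimators $\est_1,\dots,\est_k$ with $k\ge0$ and a vector $\sigma$, an
$(\alpha,\beta)$-approximate maximization oracle returns $\theta'\in\Theta$
with\footnote{The summand on the left is misprinted as $R(\theta',\theta)$ in
\citep[Definition~3.1]{gupta}.}
\[
\sum_{i=1}^{k}R(\est_i,\theta')+\iprod{\sigma}{\theta'}
\;\ge\;\sup_{\theta\in\Theta}\Big\{\sum_{i=1}^{k}R(\est_i,\theta)
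+\iprod{\sigma}{\theta}\Big\}-\alpha-\beta\|\sigma\|_1 .
\]
\end{defn}

\begin{defn}[Minimization Oracle]
\label{def:min}
Given a prior $P$, an $\alpha'$-approximate minimization oracle returns
$\est'\in\cD$ with $R(\est',P)\le\inf_{\est\in\cD}R(\est,P)+\alpha'$.
\end{defn}

Algorithm~\ref{alg:ftpl} alternates between the two. As in \citep{gupta}, its
description presupposes that $\theta_t(\sigma)$ is a random variable. We ask
nothing else of the way the oracles choose their outputs.

\begin{algorithm}[ht]
\caption{FTPL against Bayes estimators \citep[Algorithm~1]{gupta}}
\label{alg:ftpl}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta>0$, number of rounds $T$, the oracles of
Definitions~\ref{def:max} and~\ref{def:min}
\For{$t=1,\dots,T$}
\State Let $\theta_t(\sigma)$ be the maximization oracle's output on
$\est_1,\dots,\est_{t-1}$ and $\sigma$
\State Let $P_t$ be the law of $\theta_t(\sigma)$ for
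$\sigma\sim\mathrm{Exp}(\eta)^d$
\State Let $\est_t$ be the minimization oracle's output on $P_t$
\EndFor
\State \textbf{Output:} the uniform mixture $\rnd$ of $\est_1,\dots,\est_T$,
and the prior $\Pavg=\frac1T\sum_{t=1}^TP_t$
\end{algorithmic}
\end{algorithm}

The following is Theorem~3.1 of \citep{gupta}, with explicit constants.

\begin{theorem}[Approximate NE]
\label{thm:main}
Let $\Theta\subseteq\mathbb{R}^d$ be compact with $\ell_\infty$ diameter $D$.
Assume that $|R(\est,x)-R(\est,y)|\le L\|x-y\|_1$ for all $\est\in\cD$ and
$x,y\in\Theta$. For every $\eta>0$ and $T\ge1$, the output of
Algorithm~\ref{alg:ftpl} satisfies
\begin{equation}
\label{eqn:gap}
\sup_{\theta\in\Theta}R(\rnd,\theta)-\inf_{\est\in\cD}R(\est,\Pavg)
\;\le\;\epsilon:=\eta d^2DL^2+\frac{d(\beta T+D)}{\eta T}+\alpha+\alpha' .
\end{equation}
In particular, $(\rnd,\Pavg)$ is an $\epsilon$-approximate mixed strategy NE.
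\end{theorem}

Tuning $\eta$ recovers the guarantee for estimation in
\citep[Corollary~3.2]{gupta}.

\begin{corollary}
\label{cor:minimax}
In Theorem~\ref{thm:main}, let $L>0$ and $\eta=(dL^2T)^{-1/2}$, so that
\[
\epsilon=2d^{3/2}DLT^{-1/2}+\beta d^{3/2}LT^{1/2}+\alpha+\alpha' .
\]
Then $\rnd$ is approximately minimax and $\Pavg$ is approximately least
favorable:
\[
\sup_{\theta\in\Theta}R(\rnd,\theta)\le R^*+\epsilon,
\qquad
\inf_{\est\in\cD}R(\est,\Pavg)\ge R^*-\epsilon .
\]
If each $M(\cdot,\theta)$ is defined and convex on the convex hull of $\Theta$,
then $\avg=\frac1T\sum_t\est_t$ also has worst-case risk at most
$R^*+\epsilon$, and $R(\avg,\Pavg)\le\inf_{\est\in\cD}R(\est,\Pavg)+\epsilon$.
\end{corollary}

\begin{remark}[The Original Bound]
The theorem in \citep{gupta} is stated with
$\epsilon=O\big(\eta d^2+\frac{d(\beta T+D)}{\eta T}+\alpha+\alpha'\big)$.
That notation suppresses the factor $DL^2$ in the first term. The factor is
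displayed in the proof \citep[Appendix~D.2]{gupta}, along with a term
$\beta dL$ that does not arise here. Some such factor is necessary. Take
$\Theta=[0,1]$, data whose law does not depend on $\theta$, the loss
$M(x,y)=L|x-y|$, exact oracles, and $T=\eta=1$. Then $P_1$ is the point mass at
$1$ and $\est_1=1$ almost surely, so Equation~\eqref{eqn:ne} forces
$\epsilon\ge L$.
\end{remark}

\begin{remark}[Gaussian Perturbations]
\label{rem:gaussian}
The same proof applies in the Gaussian setting of \citep{hazan}. Let
$f_1,\dots,f_T$ be fixed rewards that are $G$-Lipschitz in $\ell_2$ norm, with
$G>0$. Let $Z\sim\mathcal{N}(0,I)$ and $w=\E\max_{x\in\Theta}\iprod{Z}{x}$,
which is at most $\sqrt d$ times the $\ell_2$ diameter of $\Theta$. Then FTPL
with an exact oracle and perturbation $G\sqrt{\pi T/2}\,Z$ has regret at most
$Gw\sqrt{2\pi T}$. Appendix~\ref{sec:gaussian} lists the changes needed.
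\end{remark}

\section{Discussion}
\label{sec:discussion}
We showed that the convergence of Algorithm~\ref{alg:ftpl} follows from a
two-point inequality, the memorylessness of the noise, and a telescoping sum.
The proof is short because it tracks optimal values. An approximate maximizer
of a non-concave function can jump as the noise varies, and it is monotone in
the noise only up to error terms, which a stability proof has to carry through
every step. The optimal value is Lipschitz in the noise, and for given rewards
it does not depend on which point the oracle returns. The cost of implementing
the oracles is a separate question, which \citet{gupta} address through
invariance. We have not revisited those reductions or their applications.

\begin{thebibliography}{11}
\small

\bibitem[Wald(1949)]{wald}
Abraham Wald.
\newblock Statistical decision functions.
\newblock \emph{The Annals of Mathematical Statistics}, 20:165--205, 1949.

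\bibitem[Gupta et~al.(2020)]{gupta}
Kartik Gupta, Arun~Sai Suggala, Adarsh Prasad, Praneeth Netrapalli, and Pradeep
Ravikumar.
\newblock Learning minimax estimators via online learning.
\newblock arXiv:2006.11430, 2020.

\bibitem[Freund and Schapire(1996)]{freund}
Yoav Freund and Robert~E. Schapire.
\newblock Game theory, on-line prediction and boosting.
\newblock In \emph{COLT}, pages 325--332, 1996.

\bibitem[Suggala and Netrapalli(2020)]{suggala}
Arun~Sai Suggala and Praneeth Netrapalli.
\newblock Online non-convex learning: Following the perturbed leader is optimal.
\newblock In \emph{ALT}, PMLR 117:845--861, 2020. arXiv:1903.08110.

\bibitem[Montiel~Olea and Zubova(2026)]{montiel}
Jos\'e~Luis Montiel~Olea and Ekaterina Zubova.
\newblock Approximate minimax estimation of a bounded normal mean via
stochastic mirror ascent.
\newblock arXiv:2607.05350, 2026.

\bibitem[Hannan(1957)]{hannan}
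James Hannan.
\newblock Approximation to Bayes risk in repeated play.
\newblock \emph{Contributions to the Theory of Games}, 3:97--139, 1957.

\bibitem[Kalai and Vempala(2005)]{kalai}
Adam Kalai and Santosh Vempala.
\newblock Efficient algorithms for online decision problems.
\newblock \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Agarwal et~al.(2019)]{agarwal}
Naman Agarwal, Alon Gonen, and Elad Hazan.
\newblock Learning in non-convex games with an optimization oracle.
\newblock In \emph{COLT}, 2019. arXiv:1810.07362.

\bibitem[Charikar et~al.(2026)]{charikar}
Moses Charikar, Chirag Pabbaraju, and Ambuj Tewari.
\newblock From non-convex to strongly convex: Curvature-adaptive FTPL for
online optimization.
\newblock arXiv:2606.02948, 2026.

\bibitem[Abernethy et~al.(2014)]{abernethy}
Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari.
\newblock Online linear optimization via smoothing.
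\newblock In \emph{COLT}, 2014. arXiv:1405.6076.

\bibitem[Hazan(2019)]{hazan}
Elad Hazan.
\newblock \emph{Introduction to Online Convex Optimization}.
\newblock arXiv:1909.05207, revised version containing Algorithm~40 and
Theorem~14.2.

\end{thebibliography}

\appendix
\section{Approximate Equilibria via Second Differences}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $a_j=\min_{z\in\Theta}z_j$, so that $z-a\in[0,D]^d$ for all $z\in\Theta$.
Set $h=dL$. For a continuous $F:\Theta\to\mathbb{R}$ and any
$s\in\mathbb{R}^d$, define the optimal value and its second differences by
\[
\Phi_F(s)=\max_{z\in\Theta}\big\{F(z)+\iprod{s}{z-a}\big\},
\qquad
\Delta_j\Phi_F(s)=\Phi_F(s+h\e_j)+\Phi_F(s-h\e_j)-2\Phi_F(s).
\]
The function $\Phi_F$ is Lipschitz, so the expectations below are finite.

\subsubsection{Intermediate Results}

\begin{lemma}[One Round]
\label{lem:round}
Let $f:\Theta\to\mathbb{R}$ be $L$-Lipschitz in $\ell_1$ norm, and let
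$x\in\Theta$ attain the maximum defining $\Phi_F(s)$ to within $\gamma$. Then
\[
\Phi_{F+f}(s)-\Phi_F(s)\;\le\;f(x)+\gamma+\frac1d\sum_{j=1}^d\Delta_j\Phi_F(s).
\]
\end{lemma}
\begin{proof}
Let $H(z)=F(z)+\iprod{s}{z-a}$, and let $y$ maximize $H+f$ over $\Theta$. In
the maximum defining $\Phi_F(s+h\e_j)$, plug in whichever of $x,y$ has the
larger $j^{th}$ coordinate. In the one defining $\Phi_F(s-h\e_j)$, plug in the
other. This gives
\begin{equation}
\label{eqn:two_point}
\Phi_F(s+h\e_j)+\Phi_F(s-h\e_j)\;\ge\;H(x)+H(y)+h|x_j-y_j| .
\end{equation}
Averaging over $j$ and using $h=dL$, we get
\begin{align*}
2\Phi_F(s)+\frac1d\sum_{j=1}^d\Delta_j\Phi_F(s)
&\;\ge\;H(x)+H(y)+L\|x-y\|_1\\
&\;\stackrel{(a)}{\ge}\;H(x)+H(y)+f(y)-f(x)\\
&\;\stackrel{(b)}{\ge}\;\Phi_F(s)-\gamma+\Phi_{F+f}(s)-f(x),
\end{align*}
where $(a)$ is the Lipschitz condition and $(b)$ is the choice of $x$ and $y$.
\end{proof}

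\begin{lemma}[Second Differences]
\label{lem:shift}
For $\sigma\sim\mathrm{Exp}(\eta)^d$ and every $j$, we have
$\E[\Delta_j\Phi_F(\sigma)]\le\eta h^2D$.
\end{lemma}
\begin{proof}
Let $g(s)=\Phi_F(s)-\Phi_F(s-h\e_j)$. The two objectives being maximized differ
by $h(z_j-a_j)\in[0,hD]$, so $0\le g\le hD$ on $\mathbb{R}^d$. By
memorylessness,
\[
\E[g(\sigma)]\;\ge\;\E[g(\sigma)\mathbf{1}\{\sigma_j\ge h\}]
\;=\;e^{-\eta h}\,\E[g(\sigma+h\e_j)] .
\]
Hence
$\E[\Delta_j\Phi_F(\sigma)]=\E[g(\sigma+h\e_j)]-\E[g(\sigma)]
\le(1-e^{-\eta h})\,hD\le\eta h^2D$.
\end{proof}

\subsubsection{Main Argument}
Let $f_t=R(\est_t,\cdot)$, and write $\Phi_t$ for $\Phi_F$ with
$F=f_1+\dots+f_t$. The estimator $\est_t$ is computed from the law $P_t$, so
$f_t$ does not depend on the draw of $\sigma$. Subtracting
$\iprod{\sigma}{a}$ from both sides in Definition~\ref{def:max} shows that
$x=\theta_t(\sigma)$ attains $\Phi_{t-1}(\sigma)$ to within
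$\gamma=\alpha+\beta\|\sigma\|_1$. Apply Lemma~\ref{lem:round} with $f=f_t$,
take expectations, and use Lemma~\ref{lem:shift}:
\[
\E[\Phi_t(\sigma)]-\E[\Phi_{t-1}(\sigma)]
\;\le\;R(\est_t,P_t)+\alpha+\frac{\beta d}{\eta}+\eta d^2DL^2 .
\]
Fix any $\est\in\cD$. Definition~\ref{def:min} gives
$R(\est_t,P_t)\le R(\est,P_t)+\alpha'$. Averaging over $t$ therefore yields
\[
\frac{\E[\Phi_T(\sigma)]-\E[\Phi_0(\sigma)]}{T}
\;\le\;R(\est,\Pavg)+\alpha+\alpha'+\frac{\beta d}{\eta}+\eta d^2DL^2 .
\]
Since $0\le\iprod{\sigma}{z-a}\le D\|\sigma\|_1$ for all $z\in\Theta$,
\[
\Phi_T(\sigma)\ge\max_{\theta\in\Theta}\sum_{t=1}^Tf_t(\theta)
=T\sup_{\theta\in\Theta}R(\rnd,\theta),
\qquad
\E[\Phi_0(\sigma)]\le\frac{dD}{\eta}.
\]
Substituting these bounds and taking the infimum over $\est$ proves
Equation~\eqref{eqn:gap}. Finally, $R(\rnd,\Pavg)$ is an average of the numbers
$R(\est_t,\Pavg)$, and also an average of $R(\rnd,\theta)$ over $\theta$. So
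\[
\inf_{\est\in\cD}R(\est,\Pavg)\;\le\;R(\rnd,\Pavg)
\;\le\;\sup_{\theta\in\Theta}R(\rnd,\theta).
\]
The two ends differ by at most $\epsilon$, which gives
Equation~\eqref{eqn:ne}. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
The worst-case risk of any randomized estimator is at least its risk under
$\Pavg$, which is an average of risks of deterministic estimators under
$\Pavg$. Since also $\rnd\in\mathcal{M}_{\cD}$,
\[
\inf_{\est\in\cD}R(\est,\Pavg)\;\le\;R^*
\;\le\;\sup_{\theta\in\Theta}R(\rnd,\theta).
\]
The first two claims now follow from Equation~\eqref{eqn:gap}. For convex $M$,
Jensen's inequality gives $R(\avg,\theta)\le R(\rnd,\theta)$ for every
$\theta$, so both upper bounds for $\rnd$ pass to $\avg$. \qed

\subsection{Proof of Remark~\ref{rem:gaussian}}
\label{sec:gaussian}
Let $c=G\sqrt{\pi/2}$, $\rho=c\sqrt T$ and $\rho'=\sqrt{\rho^2+c^2}$, and let
$Z'$ be an independent copy of $Z$. Equation~\eqref{eqn:two_point} holds, with
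the same proof, for any vector $v$ in place of $h\e_j$; its last term becomes
$|\iprod{v}{x-y}|$. For $v=cZ'$ this term has mean $G\|x-y\|_2$. So
Lemma~\ref{lem:round} holds for $f$ that is $G$-Lipschitz in $\ell_2$ norm,
with last term $2\,\E_{Z'}[\Phi_F(s+cZ')]-2\Phi_F(s)$. As $\rho Z+cZ'$ is
distributed like $\rho'Z$, the expectation of this term at $s=\rho Z$ is
\[
2\,\E[\Phi_F(\rho'Z)-\Phi_F(\rho Z)]
\;\le\;2(\rho'-\rho)\,\E\max_{z\in\Theta}\iprod{Z}{z-a}
\;=\;2(\rho'-\rho)w\;\le\;\frac{c^2w}{\rho}.
\]
Since $\E Z=0$, we have $\E[\Phi_0(\rho Z)]=\rho w$ and
$\E[\Phi_T(\rho Z)]\ge\max_{\theta}\sum_tf_t(\theta)$. Summing over rounds
bounds the regret by $\rho w+Tc^2w/\rho=Gw\sqrt{2\pi T}$. \qed

\end{document}
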